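# What Can Imitation Learn, and How Fast?

Claude

*Autonomous unpublished manuscript*

## Abstract

An infinite population faces a multi-armed bandit. Each individual sees the last action and payoff of $N$ others and remembers only her own last pull. We ask for which preferences over payoff distributions there is an imitation rule that leads to a most preferred action in every bandit. Preferences need only be complete, transitive and strictly increasing in stochastic dominance.

The answer depends on one integer, the *order* $d$ of the preference. The preference can be learned if and only if $N\ge 2d-1$. For $d\geq2$, inferior actions can be made to vanish at rate $t^{-1/(d-1)}$, and no rule with any sample size achieves a faster rate. Exponential learning is possible precisely for *weighted utility*, and then one observation is enough.

Apart from a degenerate family, the learnable preferences are those that maximize a ratio of two polynomial utilities. When payoffs are unbounded, no rule that depends only on payoff differences learns any preference.

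## 1 Introduction

This paper determines which goals a population can reach by imitation. Individuals repeatedly choose among actions with unknown payoff distributions. Before revising her choice, an individual looks at her own last result and at those of a few others. A rule *learns* a preference over payoff distributions if, in every bandit, a population using the rule ends up with the most preferred of the actions that were initially played.

Schlag [15] compares two prominent rules and finds opposite defects. 'Imitate the best' eliminates inferior actions when all actions carry the same additive noise, but under general noise and large samples it favors the action with the highest possible payoff. 'Imitate the best average', studied by Ellison and Fudenberg [7], aims at expected payoffs, but it can keep inferior actions alive forever. The proportional imitation rule of Schlag [16] has neither defect, but needs known payoff bounds. So a rule both removes actions and implicitly ranks risks. We ask which rankings are compatible with complete removal, how many observations each requires, and how fast it can be learned.

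For one observation the answer is essentially known. Cubitt and Sugden [6] show that pairwise imitation selects among lotteries according to a skew-symmetric bilinear comparison. Fishburn [8] shows that such a comparison is transitive only if it comes from a weighted utility in the sense of Chew [5], that is, from a ratio of two expectations. We recall this case as a benchmark.

Our main results concern arbitrary sample sizes. The *order* of a preference is the least $d$ such that it can be expressed by the expected score of a match between $d$ draws from one lottery and $d$ draws from the other. We show that a preference can be learned with sample size $N$ if and only if $N\ge2d-1$, and we find the best possible rate of learning.

| Preference (bounded payoffs) | Order | Least sample size | Best rate for any sample size |
|---|---|---|---|
| expected or weighted utility | 1 | 1 | exponential |
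| mean-variance | 2 | 3 | $1/t$ |
| expected maximum of $m\ge2$ draws | $m$ | $2m-1$ | $t^{-1/(m-1)}$ |
| mean plus mean of the worse half | $\infty$ | none | not learnable |

In particular, suppose that a rule with any sample size learns a preference, and that in just one contest between two actions the worse action is used only a finite total amount. Then the preference is a weighted utility. A population that learns mean-variance preferences is therefore slow even when one action pays 1 for sure and the other pays 0 for sure.

The reason is as follows. When two actions are indifferent, the population must be at rest in every state. Net switching must then vanish for each composition of the sample separately. A sample with fewer than $d$ draws of one action cannot recognize indifference, so in such samples net switching must vanish in *all* bandits. But a rare action is seldom seen $d$ times.

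We then describe the learnable preferences. Call a rule *responsive* if some small difference between two lotteries has a first-order effect on the population. Responsive rules with sample size $N$ learn exactly the ratios of two polynomial utilities of degree at most $(N+1)/2$. This extends Fishburn's theorem to all degrees. The extension has real exceptions: from order three onwards there are learnable preferences that are not ratios. Using the Sylvester–Gallai theorem, we show that each of these is an algebraic function of only two statistics of the lottery.

Finally, on unbounded payoffs no rule based on payoff differences learns any preference. This covers both rules compared in [15] and every modification of them that is independent of the origin of the payoff scale.

Earlier characterizations of good rules fix the goal in advance. It is expected payoff in Schlag [16, 17] and in Hofbauer and Schlag [10], who allow general sample sizes. It is a stochastic dominance order in Oyarzun and Ruf [12] and, for individual learning, in Oyarzun and Sarin [13]. Polynomial utilities appear in Machina [11]. Our notion of order is an ordinal version of the degree of a functional in Halmos [9]. Bounding a number of observations through zero sets of polynomials is an idea used by Casalaina-Martin, Frongillo, Morgan and Waggoner [4] in the static problem of elicitation.

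In short, larger samples enlarge the set of preferences that can be learned, but add nothing to the set that can be learned quickly.

## 2 The Setting

We use the model of [15]. There is a finite set $A$ of at least two actions. Payoffs lie in $\Pi$, which is either a nondegenerate compact interval or $\mathbb R$. A *lottery* is a Borel probability distribution on $\Pi$ with finite variance, and $\delta_r$ is the lottery that pays $r$ for sure. A *bandit* assigns a lottery $P_i$ to each action $i$. All payoffs are drawn independently.

In each round a fraction $\alpha\in(0,1]$ of the population revises. A revising individual knows her own last action and payoff and those of $N$ randomly sampled others. A *rule* is a Borel function $F:(A\times\Pi)^{N+1}\to\Delta(A)$. We consider *imitating* rules, which only choose among the $N+1$ observed actions. The population shares follow

$$x_i^{t+1}=(1-\alpha)x_i^t+\alpha\sum_{a\in A^{N+1}}x^t_{a_0}\cdots x^t_{a_N}\;E\,F(a_0,X_0,\dots,a_N,X_N)_i ,$$

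where $X_l$ is drawn from $P_{a_l}$.

A *preference* $\succsim$ is a complete and transitive relation on lotteries such that $P\succ Q$ whenever $P\ne Q$ and $P$ first-order stochastically dominates $Q$. We assume neither continuity nor independence. Let $y^t$ be the total share in round $t$ of the actions that are strictly worse than some action played in $x^0$. The rule $F$ *learns* $\succsim$ if $y^t\to0$ for every bandit and every $x^0$. The strictly improving rules of [15] learn the ranking by expected payoff.

Starting from a preference is no real restriction, since a rule that always settles the matter reveals one.

**Remark 1** *Let $|A|\ge3$ and let $F$ treat the names of actions symmetrically. Suppose that each bandit has a nonempty set of winners, such that states containing only winners are stationary and the share of winners tends to 1 whenever it is initially positive. Suppose also that a stochastically dominated action dies out when it competes only against an action that dominates it. Then $F$ learns a preference.*

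**Proof.** Write $P\succsim Q$ if an action with lottery $P$ does not die out when the population starts evenly split between it and an action with lottery $Q$. This relation is complete and strictly increasing in dominance. In any bandit, winners are indifferent to each other and strictly preferred to all other actions.

Let $P\succsim Q\succsim T$ and take a bandit with just these lotteries. If $T$ wins then so does $Q$, and if $Q$ wins then so does $P$. Hence $P$ wins, and $P\succsim T$. Finally, the lotteries of absent actions do not affect the dynamic and may be replaced by copies of a present one. Then a winner is present, so $y^t\to0$. ■

A *sample function of type $(k,l)$* is a function of the form

$$H(P,Q)=E\,\varphi(X_1,\dots,X_k;Y_1,\dots,Y_l),$$

where the *kernel* $\varphi$ is bounded and Borel, and the $X_i$ and $Y_j$ are independent draws from $P$ and $Q$. Sums and products of sample functions are sample functions. For a finite $S\subset\Pi$ we regard $\Delta(S)$ as a simplex in $\mathbb R^{|S|-1}$. On $\Delta(S)^2$, $H$ is a polynomial of degree at most $k$ in $P$ and at most $l$ in $Q$.

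We say that $H$ *represents* $\succsim$ if $H(P,Q)$ is positive, zero or negative according as $P\succ Q$, $P\sim Q$ or $P\prec Q$. The *order* of $\succsim$ is the least $d$ such that a sample function of type $(d,d)$ represents it. The order is infinite if there is no such $d$.

**Remark 2** *(a) A sample function that is nonnegative, or zero, on all pairs of finitely supported lotteries is so on all pairs.*

*(b) A sample function with the correct sign on all pairs that are not indifferent represents $\succsim$. The same holds for a polynomial on $\Delta(S)^2$ when $|S|\geq 2$.*

**Proof.** For (a), evaluate $H$ at the empirical distributions of $m$ draws from $P$ and from $Q$. The expectation tends to $H(P,Q)$ as $m\to\infty$.

For (b), let $P\sim Q$. It cannot be that $P$ is the best and $Q$ the worst available lottery. So there are $P^+$ weakly dominating $P$ and $Q^-$ weakly dominated by $Q$, with $(P^+,Q^-)\neq(P,Q)$. Then $(1-\epsilon)P+\epsilon P^+\succ(1-\epsilon)Q+\epsilon Q^-$. Letting $\epsilon\to0$ gives $H(P,Q)\ge0$. The reverse inequality is symmetric. ■

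Suppose that only two actions are played. The first has lottery $P$ and share $x$, and the second has lottery $Q$. With $n=N+1$, the share $x$ changes by $\alpha D_x(P,Q)$, where

$$D_x(P,Q)=\sum_{k=1}^{N}\binom nk x^k(1-x)^{n-k}\,h_k(P,Q).\tag{1}$$

Here $h_k+k/n$ is the probability of choosing the first action, given that $k$ of the $n$ observations come from it. Thus $h_k$ is a sample function of type $(k,n-k)$ and $h_k\ge-k/n$.

**Lemma 1** *If $F$ learns $\succsim$, then $D_x$ represents $\succsim$ for every $x\in(0,1)$.*

**Proof.** Let $P\succ Q$. No interior state is stationary, so $D_x(P,Q)$ has one strict sign on $0<x<1$. Since $x^t\to1$, this sign is positive. The case $P\prec Q$ is symmetric. Now apply Remark 2(b). ■

## 3 Single Sampling

A *ratio utility of degree $m$* is a utility function of the form

$$V(P)=\frac{E\,u(X_1,\dots,X_m)}{E\,w(X_1,\dots,X_m)},$$

where $u$ and $w$ are bounded Borel functions, the $X_i$ are independent draws from $P$, and the denominator is positive for every lottery. A *weighted utility* is a ratio utility of degree one. Expected utility is the case $w\equiv1$. The following lemma shows that positivity of the denominator can always be arranged.

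**Lemma 2** *Let $U$ and $W$ be expectations of bounded Borel functions of $m$ draws. If $H(P,Q)=U(P)W(Q)-U(Q)W(P)$ represents $\succsim$, then $\succsim$ has a ratio utility of degree $m$.*

**Proof.** Put $z(P)=(W(P),U(P))$, so that $H(P,Q)=\det(z(Q),z(P))$. No lottery is indifferent to all others, so $z(P)\ne0$. Nor can $z(P)$ be a negative multiple of $z(Q)$. For then $P\sim Q$ while $H(P,\cdot)$ is a negative multiple of $H(Q,\cdot)$, which forces both to vanish.

The directions of the vectors $z(P)$ therefore form a connected subset of the circle without antipodal points. They are described by an angle $\theta(P)$ that ranges over an interval $J$ in which any two points differ by less than $\pi$. The sign of $H(P,Q)$ is that of $\theta(P)-\theta(Q)$.

If $\Pi$ is compact, there are a best and a worst lottery, so $J$ is closed. If $\Pi=\mathbb R$, there are none, so $J$ is open. In both cases $J$ lies in an open interval of length $\pi$. Rotate $z$ so that its first coordinate is always positive. This leaves $H$ unchanged, and the quotient of the new coordinates is the required utility. ■

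The next theorem is essentially a combination of [6] and [8]. We include a short proof.

**Theorem 3** *The following are equivalent: (i) $\succsim$ can be learned with $N=1$; (ii) $\succsim$ has order one; (iii) $\succsim$ has a weighted utility.*

**Proof.** Lemma 1 shows that (i) implies (ii).

Assume (ii), and fix $a<b$ in $\Pi$. Replacing $H(P,Q)$ by $H(P,Q)-H(Q,P)$ and rescaling, we obtain an antisymmetric representation $H$ that is affine in each argument, with $H(\delta_b,\delta_a)=1$. Put $U(P)=H(P,\delta_a)$ and $W(P)=H(\delta_b,P)$. If both numbers are positive, the lottery

$$M=\frac{U(P)\delta_b+W(P)\delta_a}{U(P)+W(P)}$$

satisfies $H(P,M)=0$. By transitivity, the affine functions $H(P,\cdot)$ and $H(M,\cdot)$ have the same sign everywhere. They take both signs, so they are proportional. Evaluation at $\delta_a$ gives the factor $U(P)+W(P)$, and hence

$$H(P,Q)=U(P)W(Q)-U(Q)W(P).$$

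This identity is affine in $P$. It holds for every mixture with enough weight on $\frac12\delta_a+\frac12\delta_b$, so it holds for all $P$. Lemma 2 gives (iii).

Assume (iii). Let an individual with payoff $r$ who observes payoff $s$ imitate with probability $\sigma\max\{u(s)w(r)-u(r)w(s),0\}$, where $\sigma>0$ is small. The net flow from $i$ to $j$ is a positive multiple of $x_ix_j(V(P_j)-V(P_i))$. Thus $y^{t+1}\le y^t-cy^t(1-y^t)$ for some $c>0$, which gives (i). ■

## 4 Multiple Sampling

We now allow any $N$. The function $D_x$ may then be of high degree and may vary with the state. We first show that it always contains one factor that depends on the preference alone.

### 4.1 The Minimal Comparison

We need a standard fact (compare [2], Theorem 4.5.1).

**Lemma 4** *Let $f$ be an irreducible real polynomial that takes both signs on an open convex set $O$. Then $f$ divides every polynomial $g$ that vanishes at the zeros of $f$ in $O$. Moreover, $f$ is irreducible over $\mathbb C$.*

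**Proof.** Choose the first coordinate along a segment in $O$ on which $f$ changes sign. Then $f$ has a zero in $O$ on every nearby parallel segment. If $f$ did not divide $g$, some polynomial combination of $f$ and $g$ would be a nonzero polynomial in the other coordinates alone. It would vanish on an open set, which is impossible.

If $f$ were reducible over $\mathbb C$, it would be a constant times $q\bar q$ and could not change sign. ■

**Proposition 5** *Suppose that some sample function $H$ represents $\succsim$. Then $\succsim$ has finite order $d$, and it is represented by an antisymmetric sample function $R$ of type $(d,d)$ with the following property. There is a finite $S_0\subset\Pi$ such that, for every finite $S\supseteq S_0$, the polynomial $R$ on $\Delta(S)^2$*

- *is irreducible,*
- *has degree exactly $d$ in each argument, and*
- *divides every polynomial that vanishes on the indifferent pairs in $\Delta(S)^2$.*

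We call $R$ the *minimal comparison* of $\succsim$.

**Proof.** We may assume that $H$ has type $(m,m)$.

*Step 1: a finite set of payoffs.* Let $S$ be finite with $|S|\ge2$. The set $\{(P,Q)\in\Delta(S)^2:P\succ Q\}$ is connected, because it contains the segment from each of its points to $(\delta_{\max S},\delta_{\min S})$. Likewise the set $\{P\prec Q\}$ is connected. Each irreducible factor of $H$ thus has a constant strict sign on each of the two sets. At least one factor has opposite signs on them. Call it $R_S$, and choose it positive on the first set.

By Remark 2(b), $R_S$ represents $\succsim$ on $\Delta(S)$. By Lemma 4, it divides every polynomial that vanishes on the indifferent pairs. In particular $R_S(P,Q)$ divides $R_S(Q,P)$, which forces $R_S(Q,P)=-R_S(P,Q)$. So $R_S$ has the same degree $d_S\le m$ in both arguments.

*Step 2: all finite sets at once.* If $S\subseteq S'$, the restriction of $R_{S'}$ to $\Delta(S)^2$ is a nonzero multiple of $R_S$. Hence $d_S\le d_{S'}$. Choose $S_0$ so that $d:=d_{S_0}$ is maximal. For $S_0\subseteq S\subseteq S'$ the degrees agree, so the multiplier is a constant.

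Fix $a<b$ in $S_0$, put $Z_0=(\delta_b,\delta_a)$, and normalize $R_S(Z_0)=1$. The $R_S$ with $S\supseteq S_0$ now define a single function $R$ on pairs of finitely supported lotteries. The polynomial quotients $H/R_S$ likewise define a single function $G$. We have $G\ge0$, since $G>0$ on the pairs that are not indifferent, and these are dense in each $\Delta(S)^2$.

*Step 3: $R$ and $G$ are sample functions.* Let $T$ be $R$ or $G$, and let $e$ be $d$ or $m$, respectively. The polarization formula gives $T(P,Q)=E\varphi(X_1,\dots,X_e;Y_1,\dots,Y_e)$ for finitely supported lotteries, with

$$\varphi(r;s)=\frac1{(e!)^2}\sum_{I,J}(-1)^{|I|+|J|}\,|I|^e|J|^e\;T\Big(\frac1{|I|}\sum_{i\in I}\delta_{r_i},\ \frac1{|J|}\sum_{j\in J}\delta_{s_j}\Big).$$

The sum runs over nonempty $I,J\subseteq\{1,\dots,e\}$. We must show that $\varphi$ is bounded and Borel.

For a finitely supported pair $Z$, the polynomial $\tau\mapsto H(Z_0+\tau(Z-Z_0))$ has degree at most $2m$. It is bounded on $[0,1]$ uniformly in $Z$, so its coefficients are uniformly bounded. Its value at 0 is $H(Z_0)>0$. Hence all its complex roots have modulus at least some $\eta>0$ that does not depend on $Z$. The restriction of $T$ to the same line divides this polynomial, so $|T(Z)|\le T(Z_0)(1+1/\eta)^{2m}$. Thus $\varphi$ is bounded.

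Now split $\Pi^{2e}$ into finitely many Borel sets according to the coincidences among the $r_i$, the $s_j$ and the points of $S_0$. Let $S$ consist of all these payoffs. On each piece, the coefficients of $H$ on $\Delta(S)^2$ are Borel functions of $(r,s)$. These coefficients determine $R$, as the unique polynomial of degree at most $d$ in each argument that has the sign of $H$ and equals 1 at $Z_0$. They then determine $G$ by $RG=H$. By the Tarski–Seidenberg theorem ([2], Chapter 2), a map defined by quantified polynomial equations and inequalities is semialgebraic, and so Borel. Hence $\varphi$ is Borel.

*Step 4: all lotteries.* Extend $R$ and $G$ by their kernels. By Remark 2(a), $H=RG$, $G\ge0$ and the antisymmetry of $R$ hold everywhere. By Remark 2(b), $R$ represents $\succsim$. Any other representation is a nonzero multiple of $R$ on $\Delta(S_0)^2$, so the order is exactly $d$. ■

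### 4.2 'Imitate on Equal Evidence'

Let $H$ be an antisymmetric sample function of type $(m,m)$ that represents $\succsim$. After rescaling $H$, we may choose its kernel with $\varphi(r;s)=-\varphi(s;r)$ and $|\varphi|\le1$.

Under the rule *'imitate on equal evidence'*, an individual uses her own observation and $2m-1$ others. Suppose that $m$ of these come from her own action, with payoffs $r$, and that the other $m$ come from one alternative action, with payoffs $s$. Then she switches with probability $\max\{\varphi(s;r),0\}$. In every other case she keeps her action. The net flow from $i$ to $j$ is

$$\alpha\binom{2m-1}{m}(x_ix_j)^m\,H(P_j,P_i).\tag{2}$$

This rule discards most samples. Nevertheless, when it is based on the minimal comparison, no rule needs fewer observations, and for $d\ge2$ no rule has a better rate. By a *contest* we mean a bandit with an initial state in which exactly two actions are played, one strictly preferred to the other.

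**Theorem 6** *Let $\succsim$ have order $d\le\infty$.*

*(a) It can be learned with sample size $N$ if and only if $N\ge2d-1$.*

*(b) Let $d<\infty$. Under 'imitate on equal evidence' based on $R$, in every bandit and from every initial state, $y^t$ falls exponentially if $d=1$, and $y^t=O(t^{-1/(d-1)})$ if $d\ge2$.*

*(c) Let $d\ge2$, and let $F$ be any rule with any sample size $N$ that learns $\succsim$. Then in every contest*

$$\liminf_{t\to\infty}\;t^{1/(d-1)}\,y^t\ \ge\ \Big[\alpha(d-1)\binom N{d-1}\Big]^{-1/(d-1)}.$$

**Proof.** We begin with (b). Sum (2) over all inferior actions $i$ and all best actions $j$ among those initially played. By convexity of $x\mapsto x^d$, there is $c>0$ with

$$y^{t+1}\le y^t-c\,(y^t)^d(1-y^t)^d.$$

So $y^t$ is nonincreasing, and $y^{t+1}\le y^t-c'(y^t)^d$ with $c'=c(1-y^0)^d>0$. For $d=1$ this is exponential decay. For $d\ge2$, the quantity $(y^t)^{1-d}$ grows by at least $(d-1)c'$ in each round while $y^t>0$. This proves (b) and the sufficiency in (a).

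Now let $F$ learn $\succsim$. By Lemma 1 and Proposition 5, $d$ is finite. If $P\sim Q$, then $D_x(P,Q)=0$ for all $x$. The polynomials $x^k(1-x)^{n-k}$ are linearly independent, so by (1) every $h_k$ vanishes on all indifferent pairs. Hence $R$ divides $h_k$ on $\Delta(S)^2$ for each $S\supseteq S_0$. Comparing degrees and using Remark 2(a), we get

$$h_k\equiv0\quad\text{unless}\quad d\le k\le n-d.\tag{3}$$

Not all $h_k$ vanish, so $n\ge2d$. This completes (a).

For (c), let the first action be the worse one, with share $y$. By (3) and $h_k\ge-k/n$,

$$D_y\ \ge\ -\sum_{k\ge d}\frac kn\binom nk y^k(1-y)^{n-k}\ =\ -y\Pr\big(\mathrm{Bin}(N,y)\ge d-1\big)\ \ge\ -\binom N{d-1}y^d.$$

So $y^{t+1}\ge y^t-\kappa(y^t)^d$ with $\kappa=\alpha\binom N{d-1}$. Also $y^t>0$ for all $t$, because an individual who sees only the worse action keeps it. Since $y^t\to0$, it follows that

$$(y^{t+1})^{1-d}\le(y^t)^{1-d}+(d-1)\kappa+o(1).$$

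Summing over $t$ proves (c). ■

**Corollary 7** *The following are equivalent.*

*(i) $\succsim$ has a weighted utility.*

*(ii) Some rule with $N=1$ learns $\succsim$, exponentially fast in every bandit.*

*(iii) Some rule with some sample size learns $\succsim$ and has $\sum_ty^t<\infty$ in at least one contest.*

**Proof.** Theorems 3 and 6(b) show that (i) implies (ii), which clearly implies (iii). Under (iii) the order is finite. If it were at least two, Theorem 6(c) would give $y^t\ge c/t$ for some $c>0$ and all large $t$. So the order is one, and Theorem 3 gives (i). ■

The order can often be read off from three payoffs. By Lemma 4, an irreducible polynomial that represents $\succsim$ on some $\Delta(S)$ divides every other representation there. Its degree in $P$ is therefore a lower bound on the order.

**Example 8** Let $\Pi=[0,1]$ and $S=\{0,\frac12,1\}$, and write $\mu=EX$.

(a) Let $V=\mu-\lambda\operatorname{Var}X$ with $0<\lambda<\frac12$. This utility respects dominance, because its local utility $r-\lambda(r^2-2\mu r)$ is strictly increasing in $r$. The function $V(P)-V(Q)$ has type $(2,2)$. On $\Delta(S)$, use $\mu$ and $EX^2$ as coordinates. Then $V(P)-V(Q)$ has degree two in $P$. It is irreducible, being linear in the second moment of $P$ with a constant coefficient. So the order is two.

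(b) Let $V=E\max\{X_1,\dots,X_m\}$. On $\Delta(S)$ we have $V=1-\frac12(c_1^m+c_2^m)$, where $c_1,c_2$ are the cumulative probabilities. Thus $V(P)-V(Q)$ is a Fermat form in four variables. It is irreducible, since it defines a smooth projective surface. So the order is $m$.

(c) Let $V$ be the mean plus the mean of the worse half of the distribution. On the open part of $\Delta(S)$ where payoff 0 has probability above $\frac12$, we have $V=\mu$. By Lemma 4, $\mu(P)-\mu(Q)$ would divide any representing polynomial. But $\delta_{1/2}\succ\frac12\delta_0+\frac12\delta_1$. So the order is infinite.

### 4.3 Ratio Utility

Transitivity forces a comparison of order one to be a comparison of ratios. We now ask what it forces at higher orders. Call a rule *responsive* if, for some pair of actions, some $x\in(0,1)$ and some lotteries $P$ and $Q$,

$$\frac{d}{d\epsilon}\,D_x\big((1-\epsilon)P+\epsilon Q,\;P\big)\Big|_{\epsilon=0}\ne0.\tag{4}$$

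**Theorem 9** *Let $\succsim$ have finite order $d$. Then exactly one of the following holds.*

*(I) $\succsim$ has a ratio utility of degree $d$.*

*(II) $d\ge3$, and no responsive rule learns $\succsim$. Moreover, there are two functions $\rho_1,\rho_2$, each a quotient of expectations of bounded functions of $d$ draws, and a finite set $S_1$, with the following property. For every finite $S\supseteq S_1$, $\succsim$ has a utility on $\Delta(S)$ that is an algebraic function of $\rho_1$ and $\rho_2$.*

*Consequently, the preferences learned by responsive rules with sample size $N$ are exactly those with a ratio utility of degree at most $(N+1)/2$.*

The proof uses four classical results.

- *Noether's theorem* ([14], Chapter 3). Let a polynomial be irreducible over an algebraically closed field of characteristic zero. Then some integer polynomial in its coefficients is nonzero, and irreducibility persists under every specialization to $\mathbb C$ that keeps the degree and keeps this expression nonzero.
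- *Lüroth's theorem* in several variables ([14], Chapter 1). A field between $\mathbb R$ and $\mathbb R(q_1,\dots,q_s)$ of transcendence degree one is generated by a single rational function.
- *The Jacobian criterion.* Algebraic functions are algebraically independent if and only if their gradients are generically linearly independent.
- *The Sylvester–Gallai theorem* [3]. If the line through any two points of a finite set in real projective space contains a third point of the set, then the set lies on one line.

**Proof.** (of Theorem 9) Let $V=U/W$ be a ratio utility of degree $m$. 'Imitate on equal evidence' based on $U(P)W(Q)-U(Q)W(P)$ learns it with sample size $2m-1$, by the proof of Theorem 6(b). For this rule the derivative in (4) is a positive multiple of the derivative of $V$ from $P$ towards $Q$. This is nonzero somewhere, since $V$ is not constant. So (I) and (II) exclude each other, and the last sentence of the theorem follows from the dichotomy and Theorem 6(a).

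It remains to show that (I) or (II) holds. Let $R$, $S_0$, $a$ and $b$ be as in Proposition 5 and its proof. In Steps 1 to 5 we fix $S\supseteq S_0$. Put $s=|S|-1$, $\delta_+=\delta_{\max S}$ and $\delta_-=\delta_{\min S}$.

*Step 1: factoring $R$ for generic $Q$.* Let $K$ be the field of real rational functions of $Q\in\mathbb R^s$. By Gauss's lemma, $R$ is irreducible in $K[P]$. Over the algebraic closure of $K$, write

$$R(P,Q)=\ell(Q)\,f_1(P;Q)\cdots f_\nu(P;Q),$$

where the $f_j$ are irreducible polynomials in $P$ with leading coefficient 1 in a fixed graded monomial order. Their coefficients generate a finite Galois extension $L$ of $K$, with group $\Gamma$. The product of the distinct factors in one orbit of $\Gamma$ lies in $K[P]$ and divides $R$. Hence the $f_j$ are distinct and $\Gamma$ permutes them transitively.

Choose a holomorphic branch of a primitive element of $L$ near a small real ball $B$ in the interior of $\Delta(S)$. This realizes $L$ as a field of meromorphic functions. Partial derivatives map $L$ to itself and commute with $\Gamma$, because derivations of $K$ extend uniquely to $L$. Since $L$ is normal, complex conjugation of values on $B$ is an element $\sigma$ of $\Gamma$.

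Replacing $B$ by a smaller ball, we may assume that all coefficients are holomorphic near $B$. We may also assume that, for each $Q\in B$, $\ell(Q)\ne0$ and the $f_j(\cdot\,;Q)$ are distinct and irreducible over $\mathbb C$. The last property uses Noether's theorem.

*Step 2: each factor depends on one parameter.* Let $Q\in B$. The sets $\{P\succ Q\}$ and $\{P\prec Q\}$ in $\Delta(S)$ are star-shaped around $\delta_+$ and $\delta_-$, respectively. Every $P\sim Q$ lies in the closure of both. As in Proposition 5, $R(\cdot\,,Q)$ has a real irreducible factor with opposite signs at $\delta_+$ and $\delta_-$, and the zero set of any such factor in $\Delta(S)$ is exactly the indifference class of $Q$. By Lemma 4, this factor is irreducible over $\mathbb C$ and is determined up to a constant by that class.

At the center of $B$, the normalized factor is one of the $f_j$, say $f_1$. Then $\sigma f_1$ and $f_1$ agree at the center, so $\sigma f_1=f_1$. Thus $f_1$ is real on $B$. The values $f_1(\delta_\pm;Q)$ never vanish on $B$, so they have opposite signs throughout $B$. Therefore, for $Q,Q'\in B$,

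$$f_1(Q;Q)=0,\qquad f_1(\cdot\,;Q)=f_1(\cdot\,;Q')\iff Q\sim Q'.\tag{5}$$

Consider the map from $Q\in B$ to the coefficients of $f_1$. It is not constant. Near a point where its derivative has maximal rank, the fiber is a submanifold whose codimension is that rank. By (5) this fiber is an indifference class, so it separates every small neighborhood into better and worse lotteries. A submanifold of codimension two or more does not separate. Hence the maximal rank is one.

Choose a nonconstant coefficient $\omega_1$ of $f_1$, and let $\omega_j$ be the corresponding coefficient of $f_j$. The gradient of each coefficient of $f_1$ is proportional to $\nabla\omega_1$. Applying $\Gamma$, we find that $f_j(Q;Q)=0$, that $\nabla\omega_j\not\equiv0$, and that the gradient of each coefficient of $f_j$ is proportional to $\nabla\omega_j$.

Shrink $B$ again, so that each minor of the matrix $(\nabla\omega_j)_j$ vanishes either identically or nowhere on $B$. Which sets of these gradients are linearly dependent is then the same at all points of $B$, and is invariant under $\Gamma$. Fix $Q_0\in B$. Near $Q_0$, each coefficient of $f_j$ is a function of $\omega_j$. So for complex $P,Q$ near $Q_0$,

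$$\omega_j(P)=\omega_j(Q)\quad\Longrightarrow\quad f_j(P;Q)=f_j(P;P)=0.\tag{6}$$

*Step 3: any two gradients span a third.* Put $z_j=\nabla\omega_j(Q_0)\in\mathbb C^s$. No two of these vectors are proportional. Otherwise $\omega_i$ and $\omega_j$ would have the same level hypersurface through $Q_0$. By (6), the distinct irreducible polynomials $f_i(\cdot\,;Q_0)$ and $f_j(\cdot\,;Q_0)$ would both vanish on it, which is impossible.

Let $j\ne1$, and define $j'$ by $\sigma f_j=f_{j'}$, so that $z_{j'}=\bar z_j$ and $j'\neq 1$. Suppose that real $P,Q$ near $Q_0$ satisfy $\omega_j(P)=\omega_j(Q)$. Then $R(P,Q)=0$ by (6). Hence $P\sim Q$, and $\omega_1(P)=\omega_1(Q)$ by (5).

So $\omega_1$ is constant on the local fibers of $\omega_j:B\to\mathbb C=\mathbb R^2$. This map has constant rank, namely the rank of $\nabla\omega_j,\nabla\omega_{j'}$. It follows that

$$z_1\in\operatorname{span}_{\mathbb R}\{\operatorname{Re}z_j,\operatorname{Im}z_j\}.\tag{7}$$

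Since $z_j$ is not proportional to $z_1$, this span is a plane, and $j'\ne j$. The complex span of $z_1$ and $z_j$ thus contains the third vector $z_{j'}$. Since $\Gamma$ is transitive, the complex span of *any* two of the $z_j$ contains a third. In particular, $\nu=1$ or $\nu\ge3$.

*Step 4: the gradients span at most two dimensions.* Let $\nu\ge3$. The Sylvester–Gallai theorem fails over $\mathbb C$, but (7) allows us to pass to a real configuration. By (7), we can rescale each $z_j$ with $j\ne1$ so that

$$z_j=e_j+a_jz_1,$$

where $a_j\in\mathbb C$ and $e_j$ is a real unit vector orthogonal to the real vector $z_1$. Choose the signs so that proportional $e_j$ are equal. Take a real-linear map $\lambda:\mathbb C\to\mathbb R$ that is injective on the finite set $\{a_j\}$. Put

$$z_1^*=z_1,\qquad z_j^*=e_j+\lambda(a_j)z_1\quad(j\neq1).$$

No two of these real vectors are proportional. We check that any two span a third.

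- The span of $z_1^*$ and $z_j^*$ contains $z_{j'}^*$, because $e_{j'}=e_j$.
- If $i,j\ne1$ are distinct and $e_i=e_j$, the span of $z_i^*$ and $z_j^*$ contains $z_1^*$.
- If $e_i\ne e_j$, Step 3 gives a third vector $z_k=\beta z_i+\gamma z_j$. Since $e_i$ and $e_j$ are independent, $k\ne1$. Then $e_k=\beta e_i+\gamma e_j$, so $\beta$ and $\gamma$ are real. Hence $z_k^*=\beta z_i^*+\gamma z_j^*$.

By the Sylvester–Gallai theorem, all $z_j^*$ lie in one plane. So all $e_j$ are equal, and the $z_j$ span exactly two dimensions.

*Step 5: the field of statistics.* Let $K_S\subseteq K$ be generated over $\mathbb R$ by the coefficients of $R/\ell=f_1\cdots f_\nu$. Equivalently, for any fixed $P_0\in\Delta(S)$, it is generated by the quotients $R(P,\cdot)/R(P_0,\cdot)$ with $P\in\Delta(S)$.

The gradients of the generators lie in the span of the $\nabla\omega_j$. Also, each $\omega_j$ is algebraic over $K_S$, being a coefficient of a normalized factor of a polynomial over $K_S$. By the Jacobian criterion, $K_S$ has transcendence degree one if $\nu=1$, and two if $\nu\ge3$.

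Suppose that $\nu=1$. By Lüroth's theorem, $K_S=\mathbb R(\rho)$, where $\rho=U/W$ is nonconstant and $U,W$ are coprime polynomials. Up to a factor in $K$, we then have $f_1(P;Q)=\psi(P,\rho(Q))$ for a real polynomial $\psi(P,v)$. By (5), $\psi(P,\rho(P))=0$. By Gauss's lemma, $U(P)-vW(P)$ divides $\psi$.

Substituting $v=\rho(Q)$ and using that $R$ is irreducible in $K[P]$, we get

$$R(P,Q)=c(Q)\,\big[U(P)W(Q)-U(Q)W(P)\big]$$

with $c\in K$. Antisymmetry gives $c(P)=c(Q)$, so $c$ is constant. Since $R(\delta_b,\delta_a)=1$, direct expansion now gives

$$R(P,Q)=R(P,\delta_a)R(\delta_b,Q)-R(Q,\delta_a)R(\delta_b,P)\quad\text{on }\Delta(S)^2.\tag{8}$$

*Step 6: conclusion.* If $\nu=1$ for all $S\supseteq S_0$, then (8) holds for all lotteries by Remark 2(a). Lemma 2 gives (I).

Otherwise $\nu\ge3$ for some $S_1\supseteq S_0$, and so $d\ge3$. Choose $P_0,P_1,P_2\in\Delta(S_1)$ such that the functions $\rho_i=R(P_i,\cdot)/R(P_0,\cdot)$, $i=1,2$, are algebraically independent on $\Delta(S_1)$. They remain independent on $\Delta(S)$ for every $S\supseteq S_1$. For each such $S$, Step 5 shows that $\nu\ge3$ and that $K_S$ is algebraic over $\mathbb R(\rho_1,\rho_2)$.

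The unique $v(Q)\in[0,1]$ with $R\big(v\delta_++(1-v)\delta_-,Q\big)=0$ is a utility on $\Delta(S)$. After division by $R(P_0,Q)$, this is a nonzero polynomial equation for $v$ with coefficients in $K_S$. So $v$ is an algebraic function of $\rho_1$ and $\rho_2$.

Finally, every factor $f_j(P;Q)$ vanishes at $P=Q$. Hence $R$ and $\nabla_PR$ vanish at $P=Q$ for all $Q\in B$, and therefore for all $Q\in\Delta(S)$. If a rule learns $\succsim$, its $D_x$ is a polynomial multiple of $R$. So the derivative in (4) is zero for all finitely supported $P$ and $Q$. This derivative is a sample function, so it is always zero. This proves (II). ■

Case (II) does occur, and already at order three.

**Example 10** Let $\Pi=[0,1]$, $p=2-EX^2$ and $q=1+EX$. Let $V(P)$ be the unique real root of $v^3+pv-q$. It is strictly increasing in dominance. The other roots are $\zeta(P)$ and $\overline{\zeta(P)}$, where $\operatorname{Im}\zeta>0$ and $\operatorname{Re}\zeta=-V/2$. Using primes for the values at $Q$, the resultant of the two cubics is

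$$(V-V')\,|V-\zeta'|^2\,|\zeta-V'|^2\,|\zeta-\zeta'|^2\,|\zeta-\bar\zeta'|^2.$$

Among the squared factors only $|\zeta-\zeta'|^2$ can vanish, and then $V=V'$. So the resultant represents the preference. It has degree at most three in the coefficients of each cubic, so the order is at most three.

On $\Delta(\{0,\frac12,1\})$, the numbers $p$ and $q$ are affine coordinates, and the indifference curves have slope $dq/dp=V$. Under a ratio utility this slope would be a rational function of $(p,q)$. It is not, because $v^3+pv-q$ is irreducible. So this preference belongs to case (II) and needs exactly five observations.

### 4.4 'Imitate the Best' and 'Imitate the Best Average'

The two rules compared in [15] can be used without knowing where payoffs lie. Like the truncated proportional imitation rule, they *depend only on payoff differences*: adding a constant to all observed payoffs does not change the choice. We show that this property alone prevents learning. Write $P+c$ for the lottery $P$ shifted by $c$.

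**Theorem 11** *Let $\Pi=\mathbb R$. No preference of finite order satisfies $P\succsim Q\iff P+c\succsim Q+c$ for all $P$, $Q$ and $c$. Hence a rule that depends only on payoff differences learns no preference, whatever its sample size.*

**Proof.** The second claim follows from the first by Lemma 1. Suppose that $\succsim$ has finite order and is invariant under shifts. Then $R(P+c,Q+c)$ is another representation of type $(d,d)$. By Proposition 5 and Remark 2(a), it is a positive constant times $R(P,Q)$. Both functions have the same supremum, so they are equal.

Put $P_{p,M}=(1-p)\delta_0+p\delta_M$. Since the kernel of $R$ is bounded, there is $C>0$ with

$$|R(P_{p,M},Q)-R(\delta_0,Q)|\le Cp\quad\text{for all }p,M,Q.\tag{9}$$

The polynomials $g_M(p,q)=R(P_{p,M+1},P_{q,M})$, $M=1,2,\dots$, have bounded degree and are uniformly bounded on $[0,1]^2$. So a subsequence converges uniformly to a polynomial $g$. By shift invariance, $g(1,1)=R(\delta_1,\delta_0)>0$.

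Now fix $p_1\in(0,1]$. For each $M$ there is a unique $p_M\in(0,p_1]$ with $P_{p_M,M}\sim P_{p_1,1}$. By dominance, $p_M$ decreases in $M$. By (9), $p_M\ge|R(\delta_0,P_{p_1,1})|/C>0$. So $p_M$ tends to some $p_\infty\in(0,p_1]$.

By transitivity, $g_M(p_{M+1},p_M)=0$, and hence $g(p_\infty,p_\infty)=0$. Since $p_1$ can be arbitrarily small, the polynomial $g(p,p)$ has infinitely many zeros. This contradicts $g(1,1)>0$. ■

In particular, expected payoff cannot be learned on $\mathbb R$ with any sample size. This special case is in line with the need for bounded payoffs noted in [15], and with the classical result of Bahadur and Savage [1]. Expected utility with a bounded, strictly increasing utility function can be learned on $\mathbb R$ by Theorem 3.

## 5 Discussion

Schlag [15] argues that rules which fail to eliminate bad actions are at an evolutionary disadvantage. Our results show how much a demand for elimination says about attitudes to risk. A symmetric rule that always selects winners, and respects dominance, maximizes a preference (Remark 1). If it is responsive, it maximizes a ratio of polynomial utilities (Theorem 9). If it is fast in even one contest, it maximizes a weighted utility (Corollary 7). No independence or betweenness axiom is imposed along the way.

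The results also clarify the role of information. In [7] efficient learning tends to require small samples, and in [15] the performance of 'imitate the best' need not improve with the sample size. Those findings concern particular rules. When all rules are allowed, every two further observations make one more order learnable. For a preference of order $d\geq2$, observations beyond $2d-1$ can improve the constant but not the exponent of learning, because the scarce information concerns the rare action.

Two limits of the analysis should be noted. First, in case (II) of Theorem 9 we give necessary conditions and an example, rather than a list of all such preferences; their exact characterization is the one in Theorem 6(a). Second, the lower bounds rest on the features of the model in [15]: an infinite population, a fixed sample size, no further memory, and one rule that must succeed in every bandit. We make no claim about rules with memory or about approximate learning.
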